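# Tight Smoothed Bounds for Matchings via Learned Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinitz, Im, Lavastida, Moseley and Vassilvitskii proposed starting the Hungarian method from duals learned on earlier instances. Their guarantee and its successors are stated in terms of the prediction error. They leave open how much work remains when instances fluctuate and some error is unavoidable.

We answer this for $n\times n$ instances whose costs are an arbitrary fixed matrix, plus an arbitrarily correlated drift of at most $\rho$ per edge, plus independent Gaussian noise of standard deviation $\sigma$. With duals learned by their median rule from a constant number of samples, the worst-case expected number of iterations is
$$\tilde\Theta\Big(\min\big\{n^2,\; n^{4/3}+n^{3/2}\sqrt{\rho/\sigma}\big\}\Big).$$
Without drift, a single sample therefore lowers the count from $\Theta(n^2)$ to $\tilde\Theta(n^{4/3})$ at every noise level. When $\rho/\sigma\ge n^{-1/3}\log n$, the lower bound holds for *every* predicted price vector, even one chosen with full knowledge of the distribution. Without drift, we give a distribution on which every prediction needs $\tilde\Omega(n^{7/6})$ iterations.

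## 1 Introduction

Algorithms with predictions use past inputs to do better on future ones. Dinitz et al. [7] applied this idea to the running time of minimum-weight perfect matching. They solve some sample instances, take the coordinate-wise median of the optimal duals, and start the Hungarian method there. For integer costs, the number of iterations is at most a constant times the $\ell_1$ error of the prediction.

How much does this save? Their synthetic experiments add independent noise to a fixed cost matrix and count iterations. Error bounds say little about such inputs. They measure error in units of the cost precision, so they grow without limit as the precision is refined. What survives is the bound of $n^2$ iterations, which needs no prediction at all.

We study a general form of this experiment. Fix a bipartite graph with $n$ vertices on each side and edge set $E$. A **$(\rho,\sigma)$-distribution** generates costs
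$$c=w+\eta+\xi .$$
The *base costs* $w\in\mathbb R^E$ are fixed and arbitrary. The *drift* $\eta$ has an arbitrary distribution on $[-\rho,\rho]^E$. The *noise* $\xi$ has independent $N(0,\sigma^2)$ entries and is independent of $\eta$. We ask three questions.

1. **Speed-up.** Do learned duals beat $n^2$ iterations for all base costs?
2. **Tightness.** What is the exact exponent for the median rule, and do more samples lower it?
3. **Optimality.** Could a different prediction do better?

### 1.1 Our Contributions

A prediction is a vector $\hat p$ of duals for one side of the graph, chosen independently of the test instance. The duals on the other side are set as large as feasibility allows. This is the tightening step in the experiments of [7]. It yields a feasible dual by itself, so we do not use their separate repair algorithm. Let $T(c,\hat p)$ be the resulting number of iterations.

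**Theorem 1 (Informal).**

- *On every $(\rho,\sigma)$-distribution, the median of $O(1)$ sample duals gives $\mathbb E\,T=\tilde O(n^{4/3}+n^{3/2}\sqrt{\rho/\sigma})$ (Theorem 3).*
- *On some $(0,\sigma)$-distribution, the median of any number of basic optimal sample duals gives $\mathbb E\,T=\tilde\Omega(n^{4/3})$ (Theorem 10).*
- *If $\rho/\sigma\ge n^{-1/3}\log n$, then on some $(\rho,\sigma)$-distribution every prediction gives $\mathbb E\,T=\tilde\Omega(\min\{n^2,n^{3/2}\sqrt{\rho/\sigma}\})$. On some $(0,\sigma)$-distribution every prediction gives $\mathbb E\,T=\tilde\Omega(n^{7/6})$ (Theorem 12).*

Together these determine the performance of the median rule for all $\rho$ and $\sigma$. For $\rho/\sigma\ge n^{-1/3}\log n$, they show that one sample is worst-case optimal among all predictions, up to a factor $O(\sqrt{\log n})$.

For comparison, take $\rho$ large in the third item and freeze a suitable value of the drift. This gives a $(0,\sigma)$-distribution on which the cold start $\hat p=0$ needs $\Omega(n^2)$ iterations.

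The exponent $4/3$ comes from two estimates. While the step lengths add up to $t$, the method performs $\tilde O(nt/\sigma)$ iterations. Without drift, only $\tilde O(n\sigma^2/t^2)$ augmentations then remain, and each costs at most $n$ iterations. The two terms balance at $t\approx\sigma n^{1/3}$.

The lower bound for all predictions is the most delicate part, because a prediction need not resemble an optimal dual. Extreme prices can switch off parts of the graph and control the order in which the rest is solved. We place three costly gadgets on a ring. We then show that the first one to switch on has learned almost nothing about the opposite side of the ring.

Our results concern iterations of the Hungarian method, and the hard graphs are not complete. When $\rho=0$, we do not determine the exponent for the best possible prediction. It lies between $7/6$ and $4/3$.

### 1.2 Related Work

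**Matchings with Predictions:** Sakaue and Oki [9] replaced the $\ell_1$ error in the iteration bound of [7] by the $\ell_\infty$ error, again for integer costs. Chen, Silwal, Vakilian and Zhang [3] bounded the running time in terms of the number of wrong coordinates. Khodak et al. [8] improved the learning guarantees. Yavlovich et al. [11] experiment with the initialization used here, including on base costs with Gaussian noise. Their predictor reads the test instance, so our lower bounds do not cover it. We know of no earlier subquadratic bound in our model, and of no superlinear lower bound in it that holds for all predictions. For polynomially bounded integer costs, matching itself can be solved in almost-linear time by other methods [4].

**Smoothed Analysis:** The model follows Spielman and Teng [10]. The closest analysis is that of Brunsch et al. [2], who prove upper and lower bounds on the augmentations of the successive shortest path algorithm for minimum-cost flow. A matching needs at most $n$ augmentations, and we count the dual updates between them. Lemma 4 borrows their idea of reconstructing the algorithm's state without one edge cost, which they relate to work of Beier and Vöcking.

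**Assignment Markets:** Lemma 2 is a version of the classical fact that ascending auctions find the least equilibrium prices [6]. Section 6.2 compares two equilibria along alternating paths, a device also familiar from this literature [5].

### 1.3 Roadmap

Section 2 describes the method and Section 3 proves the upper bound. Section 4 builds the gadget behind both lower bounds, which are proved in Sections 5 and 6.

## 2 Preliminaries

**Notation:** The graph $G$ has $n$ *rows*, $n$ *columns* and a perfect matching. An unmatched vertex is *free*. Tildes hide factors polylogarithmic in $n$, and $n$ is assumed large.

**Duals:** We negate the column duals and call them *prices*. The dual program, in variables $y=(u,p)$, is
$$\max\ \sum_i u_i-\sum_j p_j\qquad\text{subject to}\qquad u_i-p_j\le c_{ij}\quad(ij\in E).$$
An edge is *tight* if its constraint is an equality. Almost surely no cycle has alternating cost sum zero, so the tight edges always form a forest. We assume this throughout.

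Let $v_1,\dots,v_\ell$ be a path whose first, third, fifth, … edges are tight. Let $S=c(v_1v_2)-c(v_2v_3)+\cdots$ be its alternating sum. Adding the constraints gives
$$y(v_1)\ge y(v_\ell)+S\ \text{ if $v_1$ is a row},\qquad y(v_1)\le y(v_\ell)-S\ \text{ if $v_1$ is a column}. \tag{1}$$
Equality holds if the whole path is tight.

**The Hungarian Method:** Start from $p=\hat p$ and $u_i^0=\min_j(c_{ij}+\hat p_j)$. Maintain, by augmentation, a maximum matching $M$ of tight edges. While $M$ is not perfect, let $U$ be the set of vertices reachable from free rows by alternating paths of tight edges. An *iteration* raises all duals in $U$ at unit rate until a new edge becomes tight.

We call the accumulated step length *time*, and write $y(t)$ and $M(t)$ for the state at time $t$. Unless stated otherwise, the state is frozen after termination. Every dual is nondecreasing and $1$-Lipschitz in $t$, and
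$$u_i(t)\le u_i^0+t,\qquad p_j(t)\ge\hat p_j,\qquad\text{with equality at free vertices.} \tag{2}$$
The objective grows at a rate equal to the number of free rows. Each iteration either permits an augmentation or adds a column to $U$. Hence there are at most $n$ iterations per augmentation, and $T\le n^2$.

The state has a static description. Let $\mathrm{LP}(t)$ be the dual program with the extra constraints $u\le u^0+t$ and $p\ge\hat p$.

**Lemma 2.** *The vector $y(t)$ is the coordinate-wise least optimal solution of $\mathrm{LP}(t)$.*

*Proof.* Split the objective over the edges and the free vertices of $M(t)$. By (2), $y(t)$ maximizes every term, so it is optimal. Any other optimum $y'$ must also make $M(t)$ tight and have $u_i'=u_i^0+t$ at its free rows. In particular $y'\ge y(0)$.

Let $t_0\le t$ be the last time with $y(t_0)\le y'$, and suppose $t_0<t$. Let $U$ be the set that rises just after $t_0$. Let $U_0\ne\emptyset$ be the part of $U$ on which $y(t_0)=y'$.

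A row $i\in U_0$ has $u_i'<u_i^0+t$, so $M(t)$ matches it to a column $j$. Then
$$c_{ij}=u_i(t_0)-p'_j\le u_i(t_0)-p_j(t_0)\le c_{ij},$$
so $j\in U_0$. Thus $U_0$ has at least as many columns as rows.

Conversely, any row of $U$ with a tight edge at time $t_0$ to a column of $U_0$ lies in $U_0$, by feasibility of $y'$. This covers the $M(t_0)$-partners of those columns. It also covers one further row: the predecessor of the first column of $U_0$ on an alternating path from a free row. So $U_0$ has more rows than columns, a contradiction. ∎

The proof does not need a perfect matching, provided every row has an edge. Without a perfect matching, the last iteration simply never ends.

**Probability:** We use two standard facts (see [1]). An $\ell$-Lipschitz function of independent $N(0,\sigma^2)$ variables deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2\ell^2)}$. Two events that are increasing in the same independent variables are nonnegatively correlated (Harris's inequality).

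## 3 An Upper Bound for Learned Duals (Speed-Up)

In this section we prove the following.

**Theorem 3.** *Let $s\le n$ be odd, and let $c,c^1,\dots,c^s$ be independent draws from a $(\rho,\sigma)$-distribution. Let $(u^r,p^r)$ be any optimal dual for $c^r$, chosen independently of $c$, and let $\hat p$ be the coordinate-wise median of the $p^r$. Then*
$$\mathbb E\,T(c,\hat p)=O\Big(s^{1/3}n^{4/3}\log^{2/3}n+n^{3/2}\sqrt{s\rho/\sigma}\,\log^{1/4}n\Big).$$

### 3.1 Counting the Early Iterations

First we show that noise limits the number of iterations per unit of time.

**Lemma 4.** *For every fixed $\hat p$ and $\tau>0$, the expected number of iterations ending by time $\tau$ is $O(n\sqrt{\log n}\cdot\tau/\sigma)$.*

*Proof.* Condition on the drift and fix an edge $e=ij$. If $e$ is the only edge at row $i$, it is always tight and can be ignored. Otherwise let $\tilde y(t)$ be the run on $G-e$ from $\hat p$, and put $g(t)=\tilde u_i(t)-\tilde p_j(t)$. The function $g$ is independent of $c_e$, and is piecewise linear with slopes in $\{0,\pm1\}$.

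We claim that $y(t)=\tilde y(t)$ whenever $e$ is slack at time $t$. The program for $G-e$ relaxes $\mathrm{LP}(t)$ by dropping $e$ and possibly raising the bound on $u_i$. If that bound is raised, then $e$ was tight at time $0$. Slacks at a free row never increase, so in that case $i$ is matched at time $t$.

In either case $M(t)$ certifies that $y(t)$ is optimal for the relaxed program, and Lemma 2 gives $\tilde y(t)\le y(t)$. A short step from $y(t)$ towards $\tilde y(t)$ is feasible and optimal for $\mathrm{LP}(t)$. By Lemma 2 again, the two vectors are equal.

The claim has two consequences. If an iteration ends at time $t$ by making $e$ tight, then $g(t)=c_e$ by continuity. And if $c_e\le g(t)$, then $e$ is tight at time $t$.

By the first consequence, the expected number of iterations that $e$ ends by time $\tau$ is at most $\mathbb E\int_0^\tau f_e(g(t))\,dt$, where $f_e$ is the density of $c_e$. The standard normal distribution function satisfies $\Phi'(z)\le(1+|z|)\Phi(z)$. With $\lambda=2\sqrt{\ln n}$, it follows that for all $x$,
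$$\sigma f_e(x)\le(1+\lambda)\Pr[c_e\le x]+n^{-2}.$$
By the second consequence,
$$\sigma\,\mathbb E f_e(g(t))\le(1+\lambda)\Pr[e\text{ is tight at time }t]+n^{-2}.$$
Fewer than $2n$ edges are tight at any time. Summing over $e$ and integrating proves the lemma. ∎

### 3.2 Counting the Late Augmentations

Next we show that few rows stay free for long. Let $\beta=4\sigma\sqrt{\ln n}$.

**Lemma 5.** *Let $\tau\ge2(\rho+\beta)$ and $\Gamma=4n\rho+8n\beta^2/\tau$. With probability $1-O(n^{-5})$, at most $s\Gamma/\tau$ rows are free at time $3\tau$.*

*Proof.* For a set $I$ of $d$ rows and a set $J$ of $d$ columns, let $F_c(I,J)$ be the minimum cost of a perfect matching of $G-I-J$. We consider only pairs for which one exists. Write $\mathrm{OPT}(c)=F_c(\emptyset,\emptyset)$.

The function $\xi\mapsto F_{w+\xi}(I,J)$ is $\sqrt n$-Lipschitz, and drift changes it by at most $n\rho$. There are at most $n^{2d}$ pairs of size $d$. So with probability $1-O(n^{-5})$, all noise entries are at most $\beta$ in absolute value, and for all $r,I,J$,
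$$|F_c(I,J)-F_{c^r}(I,J)|\le2n\rho+2\beta\sqrt{n(d+1)}. \tag{3}$$

Let $z^r$ be a best feasible dual for $c$ subject to $u\le u^r+\tau$ and $p\ge p^r$. By LP duality and integrality of the matching polytope, its value is
$$\min_{I,J}\Big[F_c(I,J)+\sum_{i\in I}u_i^r-\sum_{j\in J}p_j^r+d\tau\Big].$$
Weak duality for the sample gives $F_{c^r}(I,J)+\sum_Iu^r_i-\sum_Jp^r_j\ge\mathrm{OPT}(c^r)$. Applying (3) twice, the bracket for $d\ge1$ is at least
$$\mathrm{OPT}(c)-4n\rho-4\beta\sqrt{2nd}+d\tau\ \ge\ \mathrm{OPT}(c)-\Gamma .$$
For $d=0$ it equals $\mathrm{OPT}(c)$. So each $z^r$ has optimality gap at most $\Gamma$.

Now sort $z^1,\dots,z^s$ in each coordinate separately. This preserves the constraints $u_i\le p_j+c_{ij}$ and the sum of the gaps. Hence the median $z$ is feasible and has gap at most $s\Gamma$.

The prices of $z$ are at least $\hat p$. Its row duals are at most $\hat u+\tau$, where $\hat u$ is the median of the $u^r$. Every sample satisfies $u_i^r\le p_j^r+c_{ij}+2(\rho+\beta)$, so $\hat u\le u^0+\tau$. Thus $z$ is feasible for $\mathrm{LP}(2\tau)$.

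By Lemma 2, the gap at time $2\tau$ is at most $s\Gamma$. Each row still free at time $3\tau$ has contributed a further $\tau$ to the objective. ∎

### 3.3 Proof of Theorem 3

Each remaining augmentation costs at most $n$ iterations, and always $T\le n^2$. The two lemmas therefore give
$$\mathbb E\,T=O\Big(\frac{n\tau\sqrt{\log n}}{\sigma}+\frac{sn^2\rho}{\tau}+\frac{sn^2\sigma^2\log n}{\tau^2}\Big).$$
Take
$$\tau=2(\rho+\beta)+\sigma(sn)^{1/3}\log^{1/6}n+\sqrt{sn\rho\sigma}\,\log^{-1/4}n .$$
This gives the stated bound plus $O(n\sqrt{\log n}\,\rho/\sigma)$. The extra term dominates only when the stated bound already exceeds $n^2$. ∎

## 4 A Gadget That Forces Iterations

Scaling costs and predictions together does not change $T$, so from now on we take $\sigma=1/(4\sqrt{\ln n})$. An instance is *tame* if $|\xi_e|\le1$ for all $e$, which holds with probability $1-o(1)$. All instances in this section are tame.

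Let $\kappa=20$, let $k$ be a large integer, let $W=2\kappa k$, and let $N$ be even. A **counter** consists of:

- two *hubs* $A$ and $B$, each a set of fewer than $N/2$ columns;
- rows $x_{-k},\dots,x_k$, called *selectors*;
- for each hub, a family of at least $N$ further columns, called *observers*;
- for each observer, a row called its *guard*.

Its edges carry no drift, and are as follows.

| Row | Adjacent columns | Base cost |
|---|---|---|
| selector $x_g$ | all of $A$ | $-\kappa g$ |
| selector $x_g$ | all of $B$ | $\kappa g$ |
| selector $x_g$ | all observers | $0$ |
| guard | its observer | $0$ |
| guard | all of its observer's hub | $W$ |

The rest of the graph is attached only to hub columns.

Let $a(t)$ and $b(t)$ be the lowest prices in $A$ and $B$. Define the *tilt* $\Delta$, the *level* $H$, and quantities $m_g$ by
$$\Delta=\frac{a-b}{2\kappa},\qquad H=\min\Big\{\frac{a+b}2,\ a+\kappa k,\ b+\kappa k\Big\},\qquad m_g=\min\{a-\kappa g,\ b+\kappa g\}.$$
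We always have
$$\min\{a,b\}\le H\le\min\{a,b\}+\kappa k,\qquad H-W\le m_g\le H. \tag{4}$$
If $|\Delta|\le k$, then $H=(a+b)/2$ and $m_g=H-\kappa|g-\Delta|$. The idea is that the selector nearest to $\Delta$ holds up the observers' prices. When $\Delta$ moves by one, the observers pass to the next selector one at a time.

A prediction can delay this by pricing observers very high or very low. Let $\nu$ be the lowest predicted price of an observer. Take the $(N/2)$-th lowest predicted price in each family, and let $\mu\ge\nu$ be the smaller of the two. The counter is **armed** at time $t$ if
$$\mu+\kappa\le H(t)\le\nu+t-\kappa. \tag{5}$$
It is not armed at time $0$. Since $H$ is nondecreasing and $1$-Lipschitz, an armed counter stays armed.

We begin by locating the selectors' duals.

**Lemma 6.** *At all times, $|u(x_g)-\min\{m_g,\nu+t\}|\le3$. In an armed counter, no selector is matched to an observer.*

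*Proof.* Feasibility and (2) give $u(x_g)\le\min\{m_g,\nu+t\}+1$. If $x_g$ is matched into a hub, then $u(x_g)\ge m_g-1$. If it is free, then
$$u(x_g)\ge\min\{m_g(0),\nu\}+t-1\ge\min\{m_g,\nu+t\}-1 .$$

Suppose it is matched to an observer. That observer's guard is free or matched into its hub. In both cases the guard's dual is at least $\min\{\nu+t,\min\{a,b\}+W\}-1$. Hence
$$u(x_g)\ge\min\{\nu+t,\ H+\kappa k\}-3 ,$$
which proves the lower bound. In an armed counter this last value is at least $H+\kappa-3$, contradicting $u(x_g)\le H+1$. ∎

Once a counter is armed, changing its tilt is expensive.

**Lemma 7.** *If the tilt of an armed counter crosses a subinterval of $[-k,k]$ of length $r$, then $T\ge(r-2)N/2$.*

*Proof.* Consider a time at which the counter is armed and $|\Delta|\le k$. Let $g_0$ be an integer nearest to $\Delta$. Let $h$ be one of the at least $N/2$ observers with $\hat p_h\le\mu$. Then
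$$p_h\ge u(x_{g_0})-1\ge H-\kappa/2-4>\hat p_h .$$
So $h$ is matched, and by Lemma 6 it is matched to its guard.

The observer $h$ must also have a tight edge to some selector $x_g$. Otherwise we could slightly lower the duals of $h$ and its guard, contradicting Lemma 2. This selector has $u(x_g)\ge u(x_{g_0})-2$, so Lemma 6 gives
$$|g-\Delta|\le|g_0-\Delta|+8/\kappa<1 .$$

Now take a unit interval $[g,g+1]$, with $g$ an integer, inside the crossed interval. Take a period in which $\Delta$ passes from one endpoint to the other without leaving it. Throughout this period $h$ is tight to $x_g$ or $x_{g+1}$. At the start it is tight to only one of them, and at the end to only the other.

At the first moment that the second edge is tight, an iteration ends, both edges are tight, and $g<\Delta<g+1$. Two observers cannot share this moment, since they would form a tight $4$-cycle. So each of at least $r-2$ unit intervals accounts for $N/2$ distinct iterations. ∎

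Before a counter is armed, the prediction nearly determines its selectors' duals.

**Lemma 8.** *There are nondecreasing $1$-Lipschitz functions $R_{\rm high}$ and $R_{\rm low}$, depending only on $\hat p$, such that for every $g$:*

- *if $H(t)\ge\nu+t-\kappa$, then $|u(x_g)-R_{\rm high}(t)|\le3W$;*
- *if $H(t)\le\mu+\kappa$, then $|u(x_g)-R_{\rm low}(t)|\le3W$.*

*Proof.* The first part follows from Lemma 6 and (4), with $R_{\rm high}(t)=\nu+t$.

For the second, let $\omega=\min\{a(0),b(0)\}$. More than $|A|$ observers in the family of $A$ have predicted price at least $\mu$. The guard of one of them is free or matched to its observer, so its dual is at least $\min\{\mu,\,a(0)+W+t\}-1$. By feasibility this dual is at most $a+W+1$. The same argument applies to $B$, and therefore
$$H\ge\min\{a,b\}\ge\min\{\mu,\omega+t\}-W-2 .$$
The hypothesis and (4) give $H\le\min\{\mu,\omega+t\}+W$. Lemma 6 and (4) now give the claim with $R_{\rm low}(t)=\min\{\mu,\omega+t,\nu+t\}$. ∎

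Finally, we describe the counter at optimality.

**Lemma 9.** *In an optimal primal-dual pair, every guard is matched to its observer. Suppose $k+1+\phi$ selectors are matched into $B$. Then $\Delta\ge\phi-1$ unless $\phi=-k-1$, and $\Delta\le\phi+2$ unless $\phi=k$.*

*Proof.* If a guard is matched into its hub, then a selector has its observer. Exchanging their columns changes the cost by at most $\kappa k-W+4<0$, contradicting optimality.

A selector $x_g$ matched into $B$ has $g\le\Delta+1$, and one matched into $A$ has $g\ge\Delta-1$. The largest index matched into $B$, if there is one, is at least $\phi$. The smallest index matched into $A$, if there is one, is at most $\phi+1$. ∎

## 5 A Lower Bound for the Median Rule (Tightness)

Call a dual *basic* if it is a vertex of the dual polyhedron after the price of one designated column is fixed to $0$. The tight edges of a basic dual connect all vertices.

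**Theorem 10.** *There is a $(0,\sigma)$-distribution, on a graph with a designated column, such that for every odd $s$ the median $\hat p$ of basic optimal duals of $s$ samples satisfies*
$$\mathbb E\,T(c,\hat p)=\Omega(n^{4/3}/\log^{1/3}n).$$

Take one counter and attach $2K$ paths $v_1,\dots,v_{2L}$ to it. All new base costs are $0$.

- There are $K$ *row paths*. In these, $v_1$ is a new row adjacent to all of $A$.
- There are $K$ *column paths*. In these, $v_1$ is a column of $B$, different for each path.

The hub $A$ has $k$ columns, one of which is the designated column. The hub $B$ has $k+1$ columns besides the $K$ path ends. Every perfect matching uses the odd-numbered edges of every path, as one sees by starting from the leaf. By Lemma 9, every optimal dual of a tame instance has $|\Delta|\le2$.

Set
$$L=\lceil(W/\sigma)^2\rceil,\qquad \Lambda=20\sigma\sqrt{2L}\ge28W,\qquad K=\lceil10k/q\rceil,$$
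where $q=0.99\,\Phi(-300)$ is an absolute constant. The paths use $O(k^3\log n)$ columns. We may therefore take $k=\Theta((n/\log n)^{1/3})$ and $N=\Theta(n)$, adding observers until there are exactly $n$ columns.

Let $S_\ell$ be the alternating sum of a path from $v_1$ to $v_\ell$. Call the path *useful* if both of the following hold:

- $|\hat p|\le\Lambda$ on the path and on the counter;
- in the test instance, $\min_\ell S_\ell\ge-\Lambda$ and $S_{2L}\ge10\Lambda$.

**Lemma 11.** *With probability at least $0.8$, the test instance is tame and at least $3k$ paths of each kind are useful.*

*Proof.* Consider a basic optimal dual of a tame sample. Every hub column has a tight edge to a row that is joined to its whole hub at a single base cost. For the path ends in $B$ this follows from connectivity, and the other hub columns are matched to selectors. So all hub prices are within $2$ of $a$ or $b$. Observer prices lie between $\min\{a,b\}-2$ and $\max\{a,b\}+W+2$. Hence all prices in the counter lie in $[-2W,2W]$.

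Path edges are bridges, so they are tight. Each row path also has a tight edge to $A$. By the equality case of (1), all prices on a path lie in $[-\Lambda,\Lambda]$ provided $\max_\ell|S_\ell|\le\Lambda/2$ in that sample. Kolmogorov's maximal inequality bounds the probability that this fails by $0.01$.

Thus a sample is tame and meets this condition for a given path with probability at least $0.98$. By Markov's inequality, a majority of the samples do so with probability at least $0.96$. In that case the first condition of usefulness holds. By Markov's inequality again, with probability at least $0.84$ it holds for half the paths of each kind.

The second condition is independent across paths and independent of the samples. Its two parts are increasing in the increments of $(S_\ell)$, so by Harris's inequality it has probability at least $q$. A Chernoff bound completes the proof. ∎

*Proof of Theorem 10.* Assume the event of Lemma 11, and consider time $t_1=10\Lambda$.

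We first show that $a(t_1)\ge8\Lambda-2$. Since $|A|=k$, some useful row path has $v_1$ not matched into $A$. Follow it for as long as its odd-numbered edges are in $M$. If we reach the leaf column, its price is at least $-\Lambda$, and (1) gives $u(v_1)\ge9\Lambda$. Otherwise we stop at a free row, whose dual is at least $t_1-\Lambda-1$, and (1) gives $u(v_1)\ge8\Lambda-1$. In both cases, use $a\ge u(v_1)-1$.

Next we show that $b(t_1)\le2\Lambda$. If some guard is matched into $B$ while its observer is free, then $b\le\Lambda$. Otherwise at most $2k+1$ columns of $B$ are matched to selectors or guards, because each such guard has a selector on its observer. Choose a useful column path that starts at none of these columns, and follow it as before. We reach either the leaf row, with dual at most $t_1+\Lambda+1$, or a free column, with price at most $\Lambda$. In both cases (1) gives $p(v_1)\le2\Lambda$.

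Hence $\Delta(t_1)>k$, while the final tilt is at most $2$. At some later time $t_2$ we have $\Delta=k$, so that $H=a-\kappa k=b+\kappa k$. Therefore
$$8\Lambda-2-\kappa k\le H(t_2)\le t_2-8\Lambda+\kappa k .$$
Since $-\Lambda\le\nu\le\mu\le\Lambda$, the counter is armed. Lemma 7 gives $T\ge(k-4)N/2$. ∎

## 6 A Lower Bound for Every Prediction (Optimality)

We now remove all assumptions on how the prediction is produced.

**Theorem 12.** *In each case below there is a $(\rho,\sigma)$-distribution such that, for every $\hat p\in\mathbb R^n$, the stated bound holds with probability at least $1/2$.*

*(a) If $\rho/\sigma\ge n^{-1/3}\log n$, then $T(c,\hat p)=\Omega\big(\min\{n^2,\ n^{3/2}\sqrt{\rho/\sigma}\,/\log^{1/4}n\}\big)$.*

*(b) If $\rho=0$, then $T(c,\hat p)=\Omega(n^{7/6}/\log^{1/6}n)$.*

By conditioning, the theorem also covers random predictions that are independent of $c$.

### 6.1 The Ring

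Take three counters, indexed modulo $3$, with $|A_m|=K+k$ and $|B_m|=K+k+1$. Join $B_m$ to $A_{m+1}$ by *bundle $m$*, which consists of $2K$ disjoint *strands*.

A strand is a path with $L+1$ rows and $L$ columns. Its first row is adjacent to all of $B_m$ and its last row to all of $A_{m+1}$. These attaching edges have base cost $0$ and no drift. The *value* $X$ of a strand is its alternating sum from the first row to the last.

A strand is *forward* if its last row is matched into $A_{m+1}$ and its other rows are matched within it. *Backward* is defined symmetrically. By (1),
$$X\le b_m-a_{m+1}+2\ \text{ if it is forward},\qquad X\ge b_m-a_{m+1}-2\ \text{ if it is backward}. \tag{6}$$

Fix $\varepsilon=10^{-5}$. Order the values in a bundle as $X_{(1)}\le\dots\le X_{(2K)}$, and call $Z=X_{(K)}$ its *center*. For a parameter $\gamma\ge\gamma_0:=100\kappa/\varepsilon$, the bundle is *regular* if:

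- **(R1)** $|Z|\le\gamma k/3$, and $|X_{(K+\phi)}-Z-\gamma\phi|\le\varepsilon\gamma k$ for all $|\phi|\le k+1$;
- **(R2)** every interval of length $7W$ contains fewer than $\varepsilon k/2$ values.

We need bundles that are usually regular but have unpredictable centers.

**Lemma 13.** *One can choose $k,K,L,\gamma$ and the costs of a bundle so that $k+2\le K\le n/200$ and $2KL\le n/6$, the bundle is regular with probability at least $0.9$, and $Z$ lies in any given interval of length $\varepsilon\gamma k$ with probability at most $10\varepsilon$. Moreover, $k=\Theta(\min\{n,\sqrt{n\rho}\})$ in case (a), and $k=\Theta((n/\log n)^{1/6})$ in case (b).*

*Proof.* (a) Let $\gamma=\gamma_0$, $K=2k$ and $L=\lceil\gamma k/\rho\rceil$. The size bounds hold if $k$ is a small enough constant multiple of $\min\{n,\sqrt{n\rho}\}$.

Give the first edge of strand $i$ base cost $\gamma(i-K)$, and give its other edges base cost $0$. Draw a single $Y$ uniformly from $[-\gamma k/4,\gamma k/4]$. Put drift $Y/L$ on every odd-numbered edge of every strand.

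With probability $1-o(1)$, every strand $i$ has value within $2\sqrt L$ of $\gamma(i-K)+Y$. In our scaling, the hypothesis of (a) gives $\rho n^{1/3}\to\infty$. Hence $\rho k\to\infty$ and $\sqrt L=o(k)$. All claims follow, using $7W/\gamma\le0.14\,\varepsilon k$ for (R2).

(b) Let all base costs be $0$, let $k=\lceil10\sqrt K\rceil$, and let $L=\lceil(\gamma_0K/\sigma)^2\rceil$. The size bounds hold for some $K=\Theta((n/\log n)^{1/3})$. The values are independent $N(0,2L\sigma^2)$ variables. Define $1/\gamma$ to be $2K$ times their density at $0$. Then $\gamma_0\le\gamma=O(1)$.

By the central limit theorem for the sample median, $Z/(\gamma\sqrt{K/2})$ tends to a standard normal. This gives the claim about intervals, and $|Z|\le\gamma k/3$ with probability at least $0.99$.

The expected number of values per unit length is at most $1/\gamma$ everywhere, and is $(1-o(1))/\gamma$ on $[-2\gamma k,2\gamma k]$. With probability $1-o(1)$, all values lie in $[-n,n]$. Apply Chernoff bounds to the intervals of length at most $4\gamma k+2$ with integer endpoints in this range. With probability $1-o(1)$, all their counts are within $o(k)$ of their means. This gives (R2) and the rest of (R1). ∎

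Draw the three bundles independently. Take $N=2\lfloor n/40\rfloor$ and add observers until there are $n$ columns. An instance is *regular* if it is tame and all three bundles are regular.

The final tilt of each counter depends on all three centers.

**Lemma 14.** *In a regular instance, the final tilt $\Delta_m^*$ of each counter satisfies*
$$\Big|\Delta_m^*+\frac{Z_1+Z_2+Z_3}{3\gamma+6\kappa}\Big|\le3\varepsilon k .$$
*In particular, $|\Delta_m^*|\le k/2$.*

*Proof.* In the optimal matching every strand is forward or backward, and every guard has its observer. Counting hub columns gives a single $\phi\in[-k-1,k]$ such that every counter has $k+1+\phi$ selectors in $B$ and every bundle has $K+\phi$ forward strands.

By (6), $b_m-a_{m+1}$ lies between $X_{(K+\phi)}-2$ and $X_{(K+\phi+1)}+2$. By (R1), it is within $2\varepsilon\gamma k$ of $Z_m+\gamma\phi$. Price differences sum to zero around the ring, so
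$$\Big|2\kappa\sum_m\Delta_m^*+\sum_mZ_m+3\gamma\phi\Big|\le6\varepsilon\gamma k .$$
Since $|\sum_mZ_m|\le\gamma k$, Lemma 9 rules out $\phi=k$ and $\phi=-k-1$. It then gives $|\Delta_m^*-\phi|\le2$, and the claim follows. ∎

### 6.2 The First Armed Counter

For the analysis, let all duals keep rising at rate $1/2$ after termination. This preserves feasibility, tightness, the tilts and (2), so Lemmas 6 and 8 still apply. Every counter is now eventually armed.

The *arming time* of an instance is the first time at which some counter is armed. At that time, one of the two inequalities in (5) is an equality for that counter. Each other counter satisfies one of the two hypotheses of Lemma 8. The *label* of the instance records the armed counter and these three binary choices, with ties broken by a fixed rule. There are $24$ labels.

The next lemma is the main step. It says that the first armed counter is almost unaffected by the bundle opposite to it.

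**Lemma 15.** *Fix $\hat p$. Let $c,c'$ be regular instances with the same label, whose costs differ only on the bundle opposite the first armed counter (including its attaching edges). Let $\Delta,\Delta'$ be the tilts of that counter at the respective arming times $t,t'$. If $|\Delta|,|\Delta'|\le k$, then $|\Delta-\Delta'|\le\varepsilon k$.*

*Proof.* Say the armed counter is counter $1$, so the opposite bundle is bundle $2$. Unprimed quantities refer to $c$ at time $t$, and primed ones to $c'$ at time $t'$. We omit the index of counter $1$.

The same inequality of (5) is an equality in both instances, so $H-H'$ equals $0$ or $t-t'$. After exchanging the instances if necessary,
$$H-H'=\theta:=\max\{0,\,t-t'\}.$$
Define the *excess* of a vertex $v$ as $y(v)-y'(v)-\theta$. Define the excess of a hub in the same way from its lowest price. Every row adjacent to a hub is joined to all of it at one base cost. So a hub column that is matched in both instances has excess within $2$ of that of its hub.

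Suppose $r:=\Delta-\Delta'>\varepsilon k$. The case $\Delta'-\Delta>\varepsilon k$ is the mirror image, with the roles of $A$ and $B$ exchanged. The hub $A_1$ has excess $\kappa r$, and $B_1$ has excess $-\kappa r$. We will find many disjoint alternating paths leaving $A_1$ and follow them to a contradiction.

*Step 1: excess does not decrease along alternating paths.* Let column $j$ have positive excess. Then $p_j>\hat p_j$, so $M$ matches it to a row $i$. Suppose $i$ is outside bundle $2$, so that its costs and $u_i^0$ agree in the two instances.

The edge $ij$ is tight for $y$ and feasible for $y'$, so $i$ has at least the excess of $j$. Therefore
$$u_i'<u_i-\theta\le u_i^0+t',$$
and $M'$ matches $i$ to a column $j'$. The edge $ij'$ is tight for $y'$ and feasible for $y$, so $j'$ has at least the excess of $i$. We may thus keep following $M$ and $M'$ alternately until we meet a row of bundle $2$.

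*Step 2: starting points.* There are at least $r-3$ selectors $x_g$ with $\Delta'+1\le g\le\Delta-1$. We claim that $M'$ matches each of them into $A_1$. Each has $u'(x_g)\le a'-\kappa g+1$. On the other hand,
$$\begin{aligned}
a(0)+t'-\kappa g&\ \ge\ a-\theta-\kappa g\ =\ a'-\kappa g+\kappa r,\\
b(0)+t'+\kappa g&\ \ge\ b'+\kappa g\ \ge\ a'-\kappa g+2\kappa,\\
\nu+t'&\ \ge\ H'+\kappa\ \ge\ a'-\kappa g+2\kappa .
\end{aligned}$$
These inequalities show that $u'(x_g)<u^0(x_g)+t'$, so $x_g$ is matched. The second line rules out $B_1$, and Lemma 6 rules out the observers. This proves the claim.

Start a walk as in Step 1 from the $M'$-partner of each of these selectors. These columns have excess at least $\kappa r-2$. The selectors themselves have excess at most
$$(b+\kappa g+1)-(a'-\kappa g-1)-\theta=\kappa r-2\kappa(\Delta-g)+2<\kappa r-2 .$$
So no walk visits one of these selectors, and hence no walk enters a starting column. Since $M$ and $M'$ are matchings, the walks are vertex-disjoint paths. Each must end at a row of bundle $2$.

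*Step 3: the paths cannot pass counter $3$.* No path enters $B_1$, where the excess is negative. So each path traverses a strand of bundle $3$, enters $B_3$, and then visits a selector of counter $3$.

The traversed strands are distinct, forward in $M$ and backward in $M'$. By (6), their values lie in the interval
$$[\,b_3'-a'-2,\ \ b_3-a+2\,].$$
There are at least $r-3\ge\varepsilon k/2$ of them, so by (R2) this interval is longer than $7W$. Its length is $4$ plus the excess of $B_3$ minus the excess of $A_1$. Hence $B_3$ has excess greater than $7W-4$. By Step 1, some selector of counter $3$ has excess greater than $7W-6>6W$.

But the labels agree, so Lemma 8 applies to counter $3$ with the same function $R$ in both instances. Every selector of that counter therefore has excess at most
$$6W+R(t)-R(t')-\theta\le6W .$$
This is a contradiction. ∎

### 6.3 Proof of Theorem 12

Fix $\hat p$, and call a regular instance *fast* if $T<\varepsilon kN/4$. In a fast instance, the tilt of the first armed counter at the arming time is within $\varepsilon k$ of its final value. Otherwise, by Lemma 14, it would go on to cross a subinterval of $[-k,k]$ of length $\varepsilon k$, and Lemma 7 would give too many iterations.

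Fix a label, and condition on all costs outside the bundle opposite its armed counter. Consider two fast instances with this label and these costs. By Lemma 15, their final tilts differ by at most $3\varepsilon k$. By Lemma 14, the centers of their opposite bundles differ by at most
$$9\varepsilon k(3\gamma+6\kappa)\le28\varepsilon\gamma k .$$

So an instance can be fast with this label only if the opposite center lies in a fixed interval of that length. By Lemma 13 and independence, this has probability at most $280\varepsilon$. Summing over the $24$ labels, an instance is fast with probability below $0.07$.

An instance is regular with probability at least $0.7-o(1)$. Hence $T\ge\varepsilon kN/4=\Omega(nk)$ with probability at least $1/2$. Both parts follow on substituting $k$ from Lemma 13 and recalling that $\rho=(\rho/\sigma)/(4\sqrt{\ln n})$ in our scaling. ∎

## 7 Conclusion and Future Work

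We determined, up to logarithmic factors, how many iterations the Hungarian method needs from the median of a few sample duals when costs are subject to drift and Gaussian noise. Learning gives a polynomial improvement with no assumption on the base costs. Once the drift exceeds about $n^{-1/3}$ times the noise, no prediction has a better worst-case exponent than the dual of a single sample.

The main open question is the exponent of the best prediction without drift, which lies in $[7/6,4/3]$. By Theorem 10, improving on $4/3$ would require a different learning rule rather than more samples. It would also be interesting to treat noise on vertices instead of edges, as in the geometric experiments of [7].
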